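# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DENSITY ESTIMATES FROM LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X_t=\sum_{j\ge0}g_jZ_{t-j}$ be a nonzero linear process with independent and identically distributed innovations whose characteristic function $\varphi_0$ satisfies $\int|u\varphi_0(u)|\,du<\infty$. Suppose that $\mathrm E|Z_1|^{2\beta}<\infty$ and $\sum j|g_j|^\beta<\infty$ for some $\beta\in(0,1]$. We give a short proof that the kernel estimate of the density of $X_1$ at a point, centred at its mean, is asymptotically normal for every bounded integrable kernel and all bandwidths with $r_n\to0$, $nr_n\to\infty$. This contains the central limit theorem of Chanda (1983). The proof consists of one telescoping identity and one estimate of a conditional expectation. Almost sure convergence is also shown when, in addition, $nr_n/\log n\to\infty$.

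*Key words:* Kernel density estimates, linear processes, characteristic functions, central limit theorem, almost sure convergence.

## 1. Introduction

Let $\{Z_t;\ -\infty<t<\infty\}$ be independent and identically distributed (i.i.d.) random variables (r.v.), and suppose that we observe $X_1,\dots,X_n$, where

$$X_t=\sum_{j=0}^{\infty}g_jZ_{t-j}\tag{1.1}$$

and the real constants $g_j$ are not all zero. For an i.i.d. sample, the asymptotic normality of the kernel estimate of the probability density function (p.d.f.) goes back to Parzen [9]. Chanda [2] stated the same limit law for (1.1), assuming a smooth innovation density, a moment of some positive order and a corresponding rate of decay of $g_j$. His argument divides the sample into large and small blocks. The block lengths required in his Lemma 2.3 do not exist for every admissible bandwidth, for instance when $nr_n=\log n$.

Two later methods avoid blocks. Wu and Mielniczuk [12] split the estimate into a martingale and a remainder. They verify the conditions of the martingale central limit theorem for the former and bound the variance of the latter by orthogonal projections. They assume finite innovation variance, and in that case they need only $\sum|g_j|<\infty$, a weaker condition on the coefficients than ours. Honda [7] treats innovations of infinite variance with bandwidths of order $n^{-1/5}$. The other method is Lindeberg's, in the form developed by Rio [10]. It was applied to density estimates by Coulon-Prieur and Doukhan [3], and through characteristic functions (ch.f.) by Bardet, Doukhan, Lang and Ragache [1]. The theorem in [1] assumes a Lipschitz kernel and uniformly bounded bivariate densities, besides a rate of weak dependence.

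Our purpose is to prove Chanda's theorem in full by a shorter argument. We compare the ch.f. of the normalized estimate directly with the one it would have for independent observations. No blocks, martingale limit theorem, ergodic theorem or bivariate densities are needed for this, and the variance of the estimate is never computed.

Both steps have precedents. The telescoping in Lemma 2.2 is that of the Lindeberg–Rio method [1], [3], [10], and the resulting inequality is modelled on Newman's inequality [8] for associated r.v.'s. The device in Lemma 2.3, which draws smoothness from the innovation density instead of the kernel, is used by Wu and Mielniczuk [12] and by Wang and Woodroofe [11, Lemma 4]. The simplification comes from applying this device to the complex exponential of a kernel term. A single bound then covers all lags, and nothing else about the dependence has to be proved.

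## 2. The kernel estimate and its limiting distribution

Fix a real $x$. For a kernel $\phi$ and bandwidths $r_n>0$ put

$$\hat f_n=(nr_n)^{-1}\sum_{t=1}^n\phi\big((x-X_t)/r_n\big),\qquad f_n=\mathrm E\hat f_n,\qquad T_n=(nr_n)^{1/2}(\hat f_n-f_n).\tag{2.1}$$

We work under the following conditions.

**A.** $\phi$ is a bounded, integrable, real Borel function.

**B.** The ch.f. $\varphi_0$ of $Z_1$ satisfies $\int|u\varphi_0(u)|\,du<\infty$.

**C.** $\mathrm E|Z_1|^{2\beta}<\infty$ for some $\beta\in(0,1]$.

**D.** $\sum_{j\ge1}j|g_j|^{\beta}<\infty$ for the same $\beta$.

Conditions A–D of [2] imply these with $\beta=\min(\varepsilon,1)/2$, where $\varepsilon$ is the order of the moment assumed there. We shall see below that (1.1) converges absolutely almost surely (a.s.) and that $X_1$ has a continuous p.d.f., which we denote by $f$.

**THEOREM 2.1.** *Suppose that A, B, C and D hold, $r_n\to0$ and $nr_n\to\infty$. Then*

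$$\mathcal L(T_n)\to\mathcal N(0,\sigma^2),\qquad \sigma^2=f(x)\int\phi^2(v)\,dv.\tag{2.2}$$

We begin with some notation and two elementary bounds. Write $\|\cdot\|$ for the $L_2$ norm and $\mathcal F_t=\sigma\{Z_s;\ s\le t\}$. The letter $M$ stands for finite constants depending only on $\phi$, $\beta$, $\{g_j\}$ and the law of $Z_1$. We may assume $g_0\ne0$: if $g_d$ is the first nonzero coefficient, replace $g_j$ by $g_{j+d}$ and $Z_t$ by $Z_{t-d}$.

Since $a\mapsto a^\beta$ is subadditive on $[0,\infty)$, Minkowski's inequality and C give

$$\Big\|\Big(\sum_{j\ge k}|g_jZ_{t-j}|\Big)^{\beta}\Big\|\le M\sum_{j\ge k}|g_j|^\beta\qquad(k\ge0).\tag{2.3}$$

By D the right side is finite, so (1.1) converges absolutely a.s.

For $1\le k\le\infty$, the ch.f. of $\sum_{0\le j<k}g_jZ_{t-j}$ is bounded in modulus by $|\varphi_0(g_0u)|$, and $\int(1+|u|)|\varphi_0(g_0u)|\,du<\infty$ by B. Fourier inversion and the inequality $|e^{ia}-1|\le2|a|^\beta$ show that this sum has a p.d.f. $p_k$ with

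$$p_k(y)\le M,\qquad |p_k(y)-p_k(z)|\le M|y-z|^\beta\tag{2.4}$$

for all $y,z$ and $k$. In particular this holds for $f=p_\infty$.

Now fix a real $u$ and set

$$Y_t=(nr_n)^{-1/2}\phi\big((x-X_t)/r_n\big),\qquad \eta_t=e^{iuY_t}-1,$$

so that $T_n=\sum_{t=1}^n(Y_t-\mathrm EY_t)$. A change of variable gives

$$n\,\mathrm EY_1^2=\int\phi^2(v)f(x-r_nv)\,dv\le M,\qquad |\mathrm EY_1|\le M(r_n/n)^{1/2}.\tag{2.5}$$

The theorem will follow from two lemmas.

**LEMMA 2.2.** *With $c=\mathrm Ee^{iuY_1}$,*

$$\big|\mathrm Ee^{iu(Y_1+\dots+Y_n)}-c^n\big|\le\sum_{1\le s<t\le n}\|\eta_s\|\,\big\|\mathrm E(\eta_t\mid\mathcal F_s)-\mathrm E\eta_t\big\|.\tag{2.6}$$

**PROOF.** Let $\Pi_t=e^{iu(Y_1+\dots+Y_t)}$ and $\Pi_0=1$. Since $\Pi_t=\Pi_{t-1}(1+\eta_t)$ and $c=1+\mathrm E\eta_t$, we have

$$\Pi_t-c\,\Pi_{t-1}=\Pi_{t-1}(\eta_t-\mathrm E\eta_t),\qquad \Pi_{t-1}=1+\sum_{1\le s<t}\Pi_{s-1}\eta_s.$$

Therefore

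$$\mathrm E\Pi_n-c^n=\sum_{t=1}^nc^{n-t}\,\mathrm E(\Pi_t-c\,\Pi_{t-1})=\sum_{1\le s<t\le n}c^{n-t}\,\mathrm E\big[\Pi_{s-1}\eta_s(\eta_t-\mathrm E\eta_t)\big].$$

The factor $\Pi_{s-1}\eta_s$ is $\mathcal F_s$-measurable, $|\Pi_{s-1}|=1$ and $|c|\le1$. Conditioning on $\mathcal F_s$ and applying the Cauchy–Schwarz inequality gives (2.6). ∎

**LEMMA 2.3.** *Under A, B, C and D, if $k=t-s\ge1$, then*

$$\big\|\mathrm E(\eta_t\mid\mathcal F_s)-\mathrm E\eta_t\big\|\le M|u|(r_n/n)^{1/2}\sum_{j\ge k}|g_j|^\beta.\tag{2.7}$$

**PROOF.** The r.v. $R=\sum_{j\ge k}g_jZ_{t-j}$ is $\mathcal F_s$-measurable, while $X_t-R$ is independent of $\mathcal F_s$ and has p.d.f. $p_k$. Hence $\mathrm E(\eta_t\mid\mathcal F_s)=H(R)$, where

$$H(y)=r_n\int\Big(e^{iu(nr_n)^{-1/2}\phi(v)}-1\Big)\,p_k(x-y-r_nv)\,dv.$$

The expression in parentheses has modulus at most $|u|(nr_n)^{-1/2}|\phi(v)|$. By A and (2.4), it follows that

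$$|H(y)-H(0)|\le M|u|(r_n/n)^{1/2}|y|^\beta.$$

Since $\|H(R)-\mathrm EH(R)\|\le\|H(R)-H(0)\|$, the bound (2.7) follows from (2.3). ∎

**PROOF OF THEOREM 2.1.** By (2.5), $\|\eta_s\|\le|u|\,\|Y_1\|\le M|u|n^{-1/2}$. Each lag $k$ occurs at most $n$ times in (2.6), and $\sum_{k\ge1}\sum_{j\ge k}|g_j|^\beta=\sum_{j\ge1}j|g_j|^\beta<\infty$. Insert (2.7) in (2.6) and multiply the difference on the left by $e^{-iun\mathrm EY_1}$, which has modulus one. This gives

$$\Big|\mathrm Ee^{iuT_n}-\big(\mathrm Ee^{iu(Y_1-\mathrm EY_1)}\big)^n\Big|\le Mu^2r_n^{1/2}\to0.\tag{2.8}$$

What remains is the usual calculation for independent observations. By (2.5) and dominated convergence, $n\,\mathrm{Var}\,Y_1\to\sigma^2$. Also $|Y_1|\le M(nr_n)^{-1/2}\to0$, so $\mathrm E|Y_1-\mathrm EY_1|^3=o(1/n)$. Taylor's formula yields

$$\mathrm Ee^{iu(Y_1-\mathrm EY_1)}=1-\frac{\sigma^2u^2}{2n}+o(1/n).$$

Thus $\mathrm Ee^{iuT_n}\to e^{-\sigma^2u^2/2}$ for every real $u$, which is (2.2). The case $\sigma^2=0$ is included. ∎

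The bias does not involve the dependence, and it can be removed just as in [2, Theorem 2.4]. Let $\psi(u)=\int e^{iuv}\phi(v)\,dv$, and let $\varphi$ be the ch.f. of $X_1$.

**COROLLARY 2.4.** *In addition to the hypotheses of Theorem 2.1, suppose that for some $q>0$ we have $1-\psi(u)=O(|u|^q)$ as $u\to0$, $\int|u|^q|\varphi(u)|\,du<\infty$ and $nr_n^{2q+1}\to0$. Then $\mathcal L\big((nr_n)^{1/2}(\hat f_n-f(x))\big)\to\mathcal N(0,\sigma^2)$.*

**PROOF.** As $\psi$ is bounded, $|1-\psi(u)|/|u|^q$ is bounded for $u\ne0$. Hence

$$f_n-f(x)=(2\pi)^{-1}\int e^{-iux}\big(\psi(r_nu)-1\big)\varphi(u)\,du=O(r_n^q),$$

and $(nr_n)^{1/2}(f_n-f(x))\to0$. ∎

## 3. Almost sure convergence

For completeness we also derive the strong consistency asserted in [2, Theorem 3.1], where the normalization $\int\phi=1$ is understood. That theorem assumes, among other things, that $n^\alpha r_n\to\infty$ for some $\alpha<1/2$, which implies the logarithmic condition below. The method of this section is standard. It combines the decomposition of [12] with an exponential bound of the type in Freedman [4] and with the ergodic theorem [6]. For an early result on density estimates from ergodic samples see Györfi [5].

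**THEOREM 3.1.** *Suppose that A, B, C and D hold, $r_n\to0$ and $nr_n/\log n\to\infty$. Then for each real $x$,*

$$\hat f_n\to f(x)\int\phi(v)\,dv\quad\text{a.s.}\tag{3.1}$$

**PROOF.** Put $K_t=\phi((x-X_t)/r_n)$, $D_t=K_t-\mathrm E(K_t\mid\mathcal F_{t-1})$ and $W_t=X_t-g_0Z_t$. Given $\mathcal F_{t-1}$, the r.v. $X_t$ has p.d.f. $p_1(\cdot-W_t)$. So by A and (2.4), $|D_t|\le M$ and $\mathrm E(D_t^2\mid\mathcal F_{t-1})\le Mr_n$.

For $|\lambda|\le1$ we have $e^{\lambda D_t}\le1+\lambda D_t+M\lambda^2D_t^2$, and hence $\mathrm E(e^{\lambda D_t}\mid\mathcal F_{t-1})\le e^{M\lambda^2r_n}$. Successive conditioning and Markov's inequality give, for $\delta>0$ and $0<\lambda\le1$,

$$\mathrm P\Big(\Big|\sum_{t=1}^nD_t\Big|>\delta nr_n\Big)\le2\exp\{-nr_n(\lambda\delta-M\lambda^2)\}.$$

Choose $\lambda$ so small that $\lambda\delta>M\lambda^2$. The right side is then summable in $n$, and the Borel–Cantelli lemma shows that

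$$(nr_n)^{-1}\sum_{t=1}^nD_t\to0\quad\text{a.s.}\tag{3.2}$$

Next, $r_n^{-1}\mathrm E(K_t\mid\mathcal F_{t-1})=\int\phi(v)p_1(x-W_t-r_nv)\,dv$. By (2.4) and dominated convergence,

$$\Big|r_n^{-1}\mathrm E(K_t\mid\mathcal F_{t-1})-p_1(x-W_t)\int\phi(v)\,dv\Big|\le M\int|\phi(v)|\min(1,|r_nv|^\beta)\,dv\to0,\tag{3.3}$$

and this bound is nonrandom and does not depend on $t$.

Finally, $p_1(x-W_t)$ is a fixed bounded function of the shifted i.i.d. sequence, so it is stationary and ergodic. Its mean is $f(x)$, because $y\mapsto\mathrm Ep_1(y-W_1)$ is a continuous p.d.f. of $X_1$. The ergodic theorem gives $n^{-1}\sum_{t=1}^np_1(x-W_t)\to f(x)$ a.s. Together with (3.2) and (3.3) this proves (3.1). ∎
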